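# Decentralized Averaging and Online Learning at the Speed of Broadcast on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized averaging and online convex optimization when $n$ learners exchange packets that hold only an $\omega$ fraction of a $d$-dimensional vector. On a fixed graph with spectral gap $\rho$, accelerated compressed gossip averages in $\widetilde O(\omega^{-1}\rho^{-1/2})$ rounds. We determine the cost of averaging on *every* network, up to a factor $O(\ln^2 n)$. The network may be directed, may change in each round, and need never be connected. The learners know nothing about it in advance.

Let $L^*$ be the number of rounds that always suffices for one learner, given the whole network and its future, to deliver one vector to another. No algorithm can guarantee the exact average in fewer rounds. Our algorithm, Fold-gossip, computes it in $O(L^*\ln^2 n)$ rounds, using packet headers whose length is independent of $d$. Delivering all the inputs by network coding gives only $nL^*$. As an application, we obtain regret $O(n\ln n\sqrt{L^*T})$ for convex losses and $O(nL^*\ln^2 n\ln T)$ for strongly convex losses. For convex losses, we also prove a nearly matching lower bound against adaptive adversaries on every network with a short period.

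## 1 Introduction

In decentralized online convex optimization (D-OCO), $n$ learners play against an adversary for $T$ rounds. In round $t$, learner $i$ chooses $\mathbf w_i(t)$ in a convex set $\mathcal K\subseteq\mathbb R^d$. The adversary then reveals a loss $f_{t,i}$ to learner $i$ alone, and the learners communicate. With $f_t=\sum_j f_{t,j}$, the regret of learner $i$ is

$$
R(T,i)=\sum_{t=1}^T f_t(\mathbf w_i(t))-\min_{\mathbf w\in\mathcal K}\sum_{t=1}^T f_t(\mathbf w).
$$

A routine that averages vectors in $\ell$ rounds gives regret $O(n\sqrt{\ell T})$, so progress on this problem has come from faster averaging. For a compressor of quality $\omega$ and a fixed gossip matrix with spectral gap $\rho$, Yang et al. (2026b) achieve $\ell=\widetilde O(\omega^{-1}\rho^{-1/2})$. Their regret matches the lower bound of Yang et al. (2026a) up to logarithms.

That lower bound concerns one instance: a cycle on which whole messages are erased at random. It does not determine the cost on other networks, or the cost when messages are shortened instead of erased. The upper bound relies on a symmetric matrix that never changes. This leads to a more basic question: *how long does averaging take on an arbitrary network whose links are limited, changing and unknown?*

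There is a natural benchmark. Call an interval of rounds a *window* if every learner could deliver one full vector to every other learner during it, with the pairs considered one at a time. Let $L^*$ be the least length for which every interval is a window. Exact averaging needs at least one window, because the result depends on every input.

Random linear network coding broadcasts one vector in one window without knowing the network. If the future network is known, a broadcast code can be reversed to collect a sum at one learner. Without that knowledge, the reversal is unavailable. A receiver obtains mixtures in which each input has been multiplied by a different matrix, and separating all the inputs can take $n$ windows.

We show that $O(\ln^2 n)$ windows always suffice. The proof has two parts.

The first part is that mixtures can be compressed without being decoded. Suppose the packets stored across the network determine the sum. The sum is then a linear function of these packets, and each learner can evaluate its own part of that function. A learner that holds two vectors' worth of packets replaces them by one vector. We call this operation a *fold*.

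The second part shows that many folds soon become possible. A network can delay them by spreading the information so thinly that no learner receives much of it. We prove that such a delay forces a certain fractional covering number to grow geometrically. This number is at most $n$, so after $O(\ln n)$ windows a constant fraction of the information can be folded (Lemma 2).

Table 1 lists the consequences. All our upper bounds use headers of length polynomial in $n$ and $\omega^{-1}$. They concern the regime in which $d$ is large enough for the payload to dominate the header.

**Table 1.** Rounds needed for averaging. Here $\Delta$ is the diameter, and $\epsilon$ is the accuracy of an approximate method. Our bounds give the exact average. Our bound in the last row is no better than the classical one and is included for comparison.

| Network | Earlier guarantee | This work |
|---|---|---|
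| Arbitrary | $nL^*$, by network coding | $O(L^*\ln^2 n)$, with lower bound $L^*$ |
| Strongly connected in each round | $O(n\omega^{-1})$, by network coding | $O((n+\omega^{-1})\ln^2 n)$ |
| Spectral gap $\rho$ in each round | $O(\omega^{-1}\rho^{-1}\ln\epsilon^{-1})$, by gossiping one block of coordinates at a time | $O((\omega^{-1}+\rho^{-1}\ln n)\ln^2 n)$ |
| Fixed and undirected | $\widetilde O(\omega^{-1}\rho^{-1/2}\ln\epsilon^{-1})$ by Ascent-gossip; $O(\Delta+\omega^{-1})$ on a spanning tree | $O((\Delta+\omega^{-1})\ln^2 n)$ |

## 2 Related Work

### 2.1 Decentralized Online Convex Optimization

Wan et al. (2024) obtain nearly optimal regret with uncompressed messages by running accelerated gossip inside blocks of rounds. Compressed messages are studied by Tu et al. (2022), Yang et al. (2026a) and Zhou et al. (2026). Our starting point is Ascent-gossip (Yang et al., 2026b), which combines repeated compression with a Chebyshev recursion.

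These works accept any contractive compressor as a black box. We instead fix the length of a packet and design its content. Random erasures become a property of the network in our model.

### 2.2 Gossip with Compressed Communication

Choco-gossip (Koloskova et al., 2019) converges linearly on a fixed graph. Chen et al. (2020) study sparsified messages on time-varying directed graphs. Kovalev et al. (2021) show that the dependence on $\rho^{-1}$ cannot be accelerated on general time-varying graphs, even without compression. On a fixed undirected graph, pipelining along a spanning tree makes the costs of distance and message length additive (Peleg, 2000).

### 2.3 Network Coding

Network coding attains the max-flow bound for broadcast (Ahlswede et al., 2000), and random linear combinations suffice (Jaggi et al., 2005; Ho et al., 2006). Haeupler (2011), Haeupler and Karger (2011), and Haeupler, Kim and Médard (2011) analyze this method on unknown, changing networks. These are the closest earlier results. They deliver the inputs themselves, so a bottleneck must carry all $n$ vectors.

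For a known acyclic network with one receiver, sums can be computed at the cut bound by reversing a linear code (Koetter et al., 2004; Appuswamy et al., 2011). The operations at a node then depend on the network downstream of it, which in our setting lies in the future.

## 3 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, take $n\ge2$, and call learner 1 the *root*. The field $\mathbb F$ is either $\mathbb R$ or a prime field $\mathbb F_q$. A *random coefficient* is standard Gaussian in the first case and uniform in the second. We assume that $m=\omega^{-1}$ is an integer dividing $d$, and put $s=d/m$. An input $\mathbf x_i\in\mathbb F^d$ is viewed as an $m\times s$ matrix. The learners know $n$, so it suffices to compute $\sum_i\mathbf x_i$. Time $t$ means the end of round $t$.

**Assumption 1 (Network).** In each round, the network specifies finitely many packets, each with one sender and a set of receivers. A sender is told only how many packets to fill. The packets are delivered at the end of the round.

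**Remark.** This covers directed links, local broadcast, lost packets, and bandwidths that vary across links and rounds. There are no acknowledgments.

**Assumption 2 (Compression).** A packet contains a payload of $s=\omega d$ field elements. It also contains a header of $O(n^3m^2)$ field elements and indices. Our algorithms put no information about the inputs in the header.

**Assumption 3 (Losses and domain).** The set $\mathcal K$ is closed and convex, contains $\mathbf 0$, and lies in the Euclidean ball of radius $D$. Each $f_{t,i}$ is convex, and $\sum_i\|\nabla f_{t,i}(\mathbf w)\|\le nG$ for all $\mathbf w\in\mathcal K$.

**Remark.** The usual bound $\|\nabla f_{t,i}\|\le G$ implies this gradient condition.

**Windows.** A *route* from $u$ to $v$ is a sequence of packets sent in strictly increasing rounds. The first is sent by $u$, each later one is sent by a receiver of the previous one, and the last is received by $v$. For an interval $I$, let $\operatorname{flow}_I(u,v)$ be the largest number of routes within $I$ that share no packet. By Menger's theorem, this is also the least number of packets that meet every such route.

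An interval is a *window* if $\operatorname{flow}_I(u,v)\ge m$ for all $u\ne v$. More generally, let $L(c)$ be the least integer such that every interval of that length has $\operatorname{flow}_I(u,v)\ge c$ for all $u\ne v$. We put $L^*=L(m)$. Routes in disjoint intervals share no packet, so

$$
L(c+c')\le L(c)+L(c'). \tag{1}
$$

**Random mixing.** Suppose that at time $t_0$ the rows of a matrix $Y\in\mathbb F^{M\times s}$ are distributed among the learners. We call these rows *symbols*. Algorithm 1 is standard random linear network coding.

> **Algorithm 1: Mix**
>
> 1. Keep a list of pairs $(\mathbf c,\mathbf cY)$, where $\mathbf c\in\mathbb F^M$ is a row vector. Start with the pairs for one's own symbols, whose vectors $\mathbf c$ are unit vectors.
> 2. Fill each packet with a combination of the listed pairs, using fresh random coefficients. Put $\mathbf c$ in the header and $\mathbf cY$ in the payload. An empty list gives the zero pair.
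> 3. Append a received pair if its vector $\mathbf c$ is outside the span of the listed vectors.

The *time-expanded graph* $\Gamma$ of this process has a source $\sigma$, a vertex $(v,t)$ for each learner and each time $t\ge t_0$ up to a finite horizon, and a vertex for each packet that has a receiver. Its arcs are:

- one arc $\sigma\to(v,t_0)$ of capacity 1 for each symbol held by $v$;
- arcs $(v,t-1)\to(v,t)$ of infinite capacity;
- for a packet $p$ sent by $u$ in round $t$, an arc $(u,t-1)\to p$ of capacity 1, and an arc $p\to(v,t)$ of infinite capacity for each receiver $v$.

For a set $Z$ of vertices $(v,t)$, let $\phi(Z)$ be the value of a maximum flow from $\sigma$ to $Z$. Let $\operatorname{rank}(Z)$ be the dimension spanned by the vectors in the corresponding lists. The following fact is known, and Appendix C.1 recalls its proof.

**Lemma 1 (Jaggi et al., 2005; Ho et al., 2006).** *Fix the network and the set $Z$. If $\mathbb F=\mathbb R$, then $\operatorname{rank}(Z)=\phi(Z)$ almost surely. If $\mathbb F=\mathbb F_q$ and at most $N$ packets are sent, equality holds with probability at least $1-N/q$.*

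## 4 Main Results

We first present the averaging algorithm and its guarantees, and then apply it to D-OCO.

### 4.1 Fold-gossip

The algorithm runs in phases. At the start of a phase, the learners hold $M$ symbols, which form a matrix $Y$. The root knows matrices $A\in\mathbb F^{m\times M}$ and $\Sigma\in\mathbb F^{m\times s}$ such that

$$
\sum_{i=1}^n\mathbf x_i=\Sigma+AY. \tag{2}
$$

Initially the symbols are the $nm$ rows of the inputs, $A=[I_m\ \cdots\ I_m]$, and $\Sigma=0$. The aim is to reduce $M$ to zero.

During a phase, the learners run Mix. The *report* of a learner is the sequence of vectors $\mathbf c$ in its list. Each header carries the longest report of the current phase that the sender knows for each learner. Let $V_v$ be the span of the report of $v$ known to the root, with $V_v=\{0\}$ if none has arrived.

**Choosing hubs.** The root starts with $H=\{1\}$ and $Q=V_1$. While some learner $v$ satisfies

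$$
\dim(Q+V_v)\ge\dim Q+2m,
$$

it adds $v$ to $H$ and replaces $Q$ by $Q+V_v$. We call the members of $H$ *hubs*. When this process stops, put $F=\dim Q$.

**Folding.** Choose a basis of $Q$ from the vectors reported by the hubs, and extend it to a basis of $\mathbb F^M$ by unit vectors. Let $C$ have these basis vectors as its rows $\mathbf c_1,\dots,\mathbf c_M$. Let $\mathbf a_1,\dots,\mathbf a_M$ be the columns of $AC^{-1}$. Then

$$
AY=\sum_{l=1}^M\mathbf a_l(\mathbf c_lY). \tag{3}
$$

For $l\le F$, the row $\mathbf c_lY$ is stored at the hub that supplied $\mathbf c_l$. For $l>F$, it is an old symbol, still stored at its holder.

Each hub adds up the terms with $l\le F$ that it supplied, obtaining one $m\times s$ matrix. The root adds its matrix to $\Sigma$. Every other hub takes the $m$ rows of its matrix as new symbols, with the block $I_m$ in the new matrix $A$. The $M-F$ old symbols that occur in (3) are kept, with columns $\math{}\mathbf a_l$ in the new matrix $A$. This preserves (2). Since $F\ge2m(|H|-1)$, the new number of symbols is

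$$
M'=M-F+m(|H|-1)\le M-F/2. \tag{4}
$$

A *plan* records the selected list positions, the columns $\mathbf a_l$, and the numbering of the new symbols. It has length $O(nm^2)$ and does not depend on the inputs.

> **Algorithm 2: Fold-gossip**
>
> 1. Every learner runs Mix for the latest phase it knows. Its headers also contain the reports for that phase and all plans issued so far.
> 2. A learner that receives new plans executes them in order and restarts Mix with its new symbols. It then processes the received packets of the latest phase and ignores those of earlier phases.
> 3. While $M>0$, the root computes $H$ and $M'$ after each round. It issues the plan and starts a new phase if $M'=0$, or if $M>m$ and $M'\le5M/6$.
> 4. When $M'=0$, the root knows the sum. The phase it then starts is the last one, and its symbols are the $m$ rows of the sum. A learner outputs the sum once its list for this phase has rank $m$.

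The difficulty is to prove that $F$ becomes a constant fraction of $M$. The definition of a window concerns one sender at a time, and the routes of different senders may all compete for the same packets. The following lemma shows that these separate guarantees force a large *simultaneous* flow into the hubs.

**Lemma 2 (Concentration of flow).** *Let $\Gamma$ have $M$ source arcs, and let $\theta,J\ge1$ be integers. Suppose that $t_0\le\tau_0<\dots<\tau_J$, and that for every $u\in[n]$ and $j<J$ there is a flow of value $4\theta$ from $(u,\tau_j)$ to $(1,\tau_{j+1})$.*

*Fix vertices $z_v=(v,t_v)$ with $t_v\ge\tau_J$. For $H\subseteq[n]$, write $\phi(H)=\phi(\{z_v:v\in H\})$. If $1\in H$ and*

$$
\phi(H\cup\{v\})\le\phi(H)+\theta\qquad\text{for every }v\in[n],
$$

*then*

$$
\phi(H)\ge\tfrac12\bigl(M-\theta n2^{-J}\bigr).
$$

We now state the main guarantee. Put

$$
J=\lceil\log_2(6n)\rceil,\qquad K=(8J+2)\bigl(\lceil\log_{6/5}n\rceil+2\bigr)=O(\ln^2 n). \tag{5}
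$$

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 2 gives every learner the exact sum by the end of any $K$ disjoint windows that follow its start. In particular, it needs at most $KL^*$ rounds. This holds in the following sense.*

1. *Over $\mathbb R$, it holds with probability one for all networks and inputs simultaneously. The network may therefore be chosen with knowledge of the random coefficients.*
2. *Over $\mathbb F_q$, it holds for each fixed network with probability at least $1-K2^nN/q$, where $N$ bounds the number of packets sent by the end of those windows.*

**Remark.** The algorithm does not need to know $L^*$ or where the windows lie, and their lengths may vary arbitrarily. Its local computations are Gaussian eliminations. A learner stores at most $nm$ payloads in its list.

**Remark.** Part 2 avoids exact real arithmetic. For nonnegative integer entries of $w$ bits, reserve $w+\lceil\log_2 n\rceil$ bits per entry, and pack as many entries into a field element as fit. The sum over $\mathbb F_q$ then determines the integer sum.

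The next theorem is the standard cut bound, stated for our model.

**Theorem 2.** *Consider any algorithm whose packets are strings of $B$ bits. It may know the entire network. Suppose that it runs during an interval $I$ with $\operatorname{flow}_I(u,v)=c$. If $\mathbf x_u$ is uniform in $\mathbb F_q^d$ and the other inputs are zero, then $v$ outputs the sum with probability at most $2^{cB}q^{-d}$.*

**Remark.** If $I$ is not a window, then $c\le m-1$. With payloads of $d/m$ elements and headers independent of $d$, the success probability tends to zero as $d$ grows. Thus $L^*$ rounds are necessary from some starting time, and Theorem 1 is optimal up to $O(\ln^2 n)$ on each individual network.

**Corollary 1.** *Suppose that in round $t$ every learner broadcasts one packet to its out-neighbors in a directed graph $\mathcal G_t$.*

1. *If the graph is fixed and strongly connected with diameter $\Delta$, then $L^*\le\Delta+\omega^{-1}-1$.*
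2. *If every $\mathcal G_t$ is strongly connected, then $L^*\le n+\omega^{-1}-2$.*
3. *If every $\mathcal G_t$, with self-loops, supports a doubly stochastic matrix $P_t$ satisfying $\|P_t-\mathbf 1\mathbf 1^\top/n\|_2\le1-\rho$, then $L^*\le\lceil\rho^{-1}\ln(2n)\rceil+\omega^{-1}-1$.*

**Remark.** Theorem 1 also applies to random networks. If the rounds are i.i.d., divide time greedily into shortest windows. Their lengths are i.i.d. copies of a random variable $\Lambda$. Over $\mathbb R$, the expected running time is at most $K\,\mathbb E\Lambda$.

On a cycle where each full message gets through with probability $p$, we have $\mathbb E\Lambda=\Theta(n/p)$. With $p=\omega$ and $\rho=\Theta(n^{-2})$, this is the product $\omega^{-1}\rho^{-1/2}$ found by Yang et al. (2026a, 2026b). Erasures slow every hop, whereas short packets can follow one another along a route.

### 4.2 Fold-OGD

Exact sums allow all learners to make the same decisions. We use blocks of length $\ell=KL^*$, so this algorithm needs to know $L^*$ or an upper bound on it. The sum for one block is available at the end of the next. We handle this delay by interleaving two copies of online gradient descent (OGD), following Weinberger and Ordentlich (2002).

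> **Algorithm 3: Fold-OGD**
>
> 1. Set $\mathbf w_1=\mathbf w_2=\mathbf 0$.
> 2. During block $b$, every learner $i$ plays $\mathbf w_b$ and accumulates $\mathbf g_{b,i}=\sum_{t\text{ in block }b}\nabla f_{t,i}(\mathbf w_b)$.
> 3. During block $b+1$, compute $\mathbf g_b=\sum_i\mathbf g_{b,i}$ by Algorithm 2.
> 4. Set $\mathbf w_{b+2}=\Pi_{\mathcal K}(\mathbf w_b-\eta_b\mathbf g_b)$, where $\Pi_{\mathcal K}$ is Euclidean projection.

**Theorem 3.** *Let $\mathbb F=\mathbb R$, and suppose that Assumptions 1–3 hold and $T\ge\ell$. With $\eta_b=D/(nG\sqrt{\ell T})$, Algorithm 3 almost surely satisfies*

$$
R(T,i)\le2nGD\sqrt{\ell T}=O\bigl(nGD\ln n\sqrt{L^*T}\bigr)
$$

*for every learner and every loss sequence. If every local loss is $\alpha$-strongly convex, then $\eta_b=1/(n\ell\alpha\lceil b/2\rceil)$ gives*

$$
R(T,i)\le\frac{nG^2\ell}{\alpha}(1+\ln T)+2n\ell GD.
$$

**Remark.** On time-varying networks with spectral gap $\rho$, the two bounds are $\widetilde O(n\sqrt{(\omega^{-1}+\rho^{-1})T})$ and $\widetilde O(n(\omega^{-1}+\rho^{-1})\ln T)$. Here $\widetilde O$ hides powers of $\ln n$.

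To obtain a lower bound for unrestricted algorithms, we count bits. For packets of $B$ bits, let $L_d=L(\lceil d/B\rceil)$. This is the time needed to deliver $d$ bits between the worst pair of learners.

**Theorem 4.** *Fix any periodic network whose period is at most $L_d$. Let $\mathcal K$ be the ball of radius $D$, and suppose that $T\ge2L_d$ and $d\ge25\ln(2T)$. For every algorithm with $B$-bit packets, there are a learner $v$ and an adversary satisfying Assumption 3 such that*

$$
\mathbb E[R(T,v)]\ge\frac{nGD\sqrt{L_dT}}{192}.
$$

**Remark.** Appendix B.4 also gives a finite-precision version of Algorithm 3. When the header fits in half a packet, its expected regret is $O(nGD\ln n\sqrt{L_dT\ln(ndT)})$. In this regime the minimax regret on each such network is $nGD\sqrt{L_dT}$, up to logarithmic factors.

The adversary in Theorem 4 sees the current decision, as in the protocol of Section 1. It also places the whole gradient budget at one learner. We make no matching claim for oblivious losses or for separate gradient bounds at each learner.

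## 5 Conclusion and Future Work

With packets long enough to hold the headers, averaging on an unknown network takes at most $O(\ln^2 n)$ times as long as delivering a single vector. The result requires neither symmetry nor connectivity in any individual round. It allows any centralized method that communicates through sums to run on such a network.

Two questions remain. We have not shown that the factor $\ln^2 n$ is necessary. We also do not know how short the headers can be while a guarantee of this generality still holds.

## A Additional Related Work

Kuhn et al. (2010) and Augustine et al. (2016) study dissemination with short messages on networks that are connected in every round. Our long-packet results do not settle their questions. Mosk-Aoyama and Shah (2008) reduce approximate summation to information spreading, with a cost proportional to $\epsilon^{-2}$.

Haeupler, Wajc and Zuzic (2021) seek optimality on each individual network for fixed, known topologies. Tyurin (2026) studies optimization under bandwidth constraints, and van der Hoeven et al. (2021) study joint regret under a bit budget.

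Reducing the number of partial results by a constant factor per phase is a classical pattern, used for example by Gallager et al. (1983). The proof of Theorem 4 adapts the orthogonal-gradient adversary of Abernethy et al. (2008).

## B Proof of Theorems

### B.1 Proof of Theorem 1

Equations (2) and (3) show that every output is correct. A learner that misses several phases can execute their plans in order, because it is a hub only in phases for which it has sent a report. It remains to bound the time.

There are initially $nm$ symbols. After at most $\lceil\log_{6/5}n\rceil$ plans, at most $m$ remain. One more plan removes them, and then the last phase begins. Hence there are at most $\lceil\log_{6/5}n\rceil+2$ phases. The reports have total length $O(n^3m^2)$, and the plans have total length $O(nm^2\ln n)$. Thus Assumption 2 is satisfied.

Number the $K$ windows in chronological order. Suppose that a phase begins at a time $t_0$ no later than the end of window $k$, where $k=0$ denotes the start of the algorithm. We show that it finishes by the end of window $k+8J+2$. By (5), induction then gives the theorem.

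Condition on the history up to $t_0$. For the analysis, let the phase continue even if the root would issue a new plan. Let $\Gamma$ contain only the packets belonging to this phase. We attach the source arcs at time $t_0$. This is harmless, since a learner computes its symbols before sending any packet of the phase. The graph $\Gamma$ does not depend on the random coefficients drawn in this phase.

**Phases other than the last.** For $0\le j\le J$, let $\tau_j$ be the end of window $k+1+8j$. Window $k+1$ contains a route from the root to every other learner. Hence all learners have entered the phase by $\tau_0$, and all later packets belong to it.

Each interval $(\tau_j,\tau_{j+1}]$ contains eight windows. For every $u$, it therefore supports a flow of value $8m$ from $(u,\tau_j)$ to $(1,\tau_{j+1})$.

Now consider the end of window $k+8J+2$. Let $t_v$ be the latest time whose report from $v$ could have reached the root by then. This last window gives $t_v\ge\tau_J$. The times $t_v$ are determined by $\Gamma$. We apply Lemma 1 to all subsets of the vertices $z_v=(v,t_v)$, and assume for now that its equalities hold.

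If $M>m$, the stopping rule for choosing hubs gives the hypothesis of Lemma 2 with $\theta=2m$. Since $2^J\ge6n$,

$$
F=\phi(H)\ge\tfrac12(M-m/3)\ge M/3.
$$

By (4), we have $M'\le5M/6$, so the root issues a plan.

If $M\le m$, consider a cut of finite capacity between $\sigma$ and $z_1$. Either it contains all $M$ source arcs, or some vertex $(v,t_0)$ lies on its source side. In the second case, the flow from $(v,\tau_0)$ to the root shows that its capacity is at least $m\ge M$. Thus $\phi(\{z_1\})=M$, which gives $M'=0$.

**The last phase.** Window $k+1$ contains $m$ packet-disjoint routes from the root to each other learner. Every packet on these routes belongs to the last phase. By Lemma 1, every learner has rank $m$ at the end of this window and can solve for the sum.

**Probability.** Each phase uses Lemma 1 for at most $2^n$ sets, and there are at most $K$ phases. A union bound proves part 2.

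Over $\mathbb R$, let each learner read its coefficients from an infinite Gaussian sequence. For each finite initial segment of a network and each choice of windows in it, the failure probability is zero. There are countably many such choices, and the ranks do not depend on the inputs. This proves part 1. ∎

### B.2 Proof of Theorem 2

Fix the randomness of the algorithm. Choose $c$ packets that meet every route from $u$ to $v$ in $I$. Call a learner *exposed* at a given time if it is $u$, or if it has been reached by a route from $u$ within $I$ that avoids these packets.

An unexposed learner has received only chosen packets and packets from learners that were unexposed when they sent them. By induction on time, its state is determined by the contents of the chosen packets.

Learner $v$ is never exposed in $I$. Its output therefore takes at most $2^{cB}$ values as $\mathbf x_u$ ranges over $\mathbb F_q^d$. Averaging over the randomness completes the proof. ∎

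### B.3 Proof of Corollary 1

Suppose that any $r$ rounds, not necessarily consecutive, contain a route between every ordered pair of learners. Deleting $m-1$ packets from an interval of length $r+m-1$ leaves at least $r$ rounds untouched. Menger's theorem then gives $L^*\le r+m-1$.

In the first case we may take $r=\Delta$. In the second we may take $r=n-1$, since every round enlarges any proper set of reached learners.

In the third case take $r=\lceil\rho^{-1}\ln(2n)\rceil$. A product of $r$ of the matrices $P_t$ differs from $\mathbf 1\mathbf 1^\top/n$ by at most $(1-\rho)^r\le1/(2n)$ in spectral norm. All its entries are therefore positive, which gives the required routes. ∎

### B.4 Proof of Theorem 3

By Theorem 1, all the sums are exact and arrive on time. The odd blocks and the even blocks each form an ordinary run of OGD. Each run has at most $\lceil T/(2\ell)\rceil\le T/\ell$ steps, with gradients of norm at most $n\ell G$.

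The bound of Zinkevich (2003) gives each run regret at most

$$
\frac{D^2}{2\eta}+\frac{\eta}{2}\cdot\frac{T}{\ell}(n\ell G)^2=nGD\sqrt{\ell T}
$$

against any fixed comparator. Adding the two bounds proves the convex case.

In the strongly convex case, the loss of a complete block is $n\ell\alpha$-strongly convex. By Hazan et al. (2007), each run has regret at most

$$
\frac{(n\ell G)^2}{2n\ell\alpha}(1+\ln T)
$$

on its complete blocks. An incomplete final block adds at most $2n\ell GD$. ∎

**Finite precision.** Fix the network, and let $N$ bound the number of packets in $T$ rounds. We may assume that the block length is at most $T$, since otherwise the claimed regret bound is trivial.

Round each local block gradient to a grid of spacing $G/(T\sqrt d)$. After a common shift, each entry and its carry bits need $w=O(\ln(ndT))$ bits. The error in each sum has norm at most $nG/T$. Rounding therefore at most doubles the gradient bound and adds at most $2nGD$ to the regret.

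Choose a prime $q$ between $q_0$ and $2q_0$, where $q_0=\max\{2^w,T^2K2^nN\}$, and pack the entries into field elements. By Theorem 1, all sums arrive on time with probability at least $1-1/T$. A learner whose sum is missing plays $\mathbf 0$. Failures then add at most $2nGD$ to the expected regret.

Provided that the header fits in half a packet, we may take $m=O(w\lceil d/B\rceil)$. By (1), $L(m)=O(wL_d)$. The expected regret is thus $O(nGD\ln n\sqrt{wL_dT})$.

### B.5 Proof of Theorem 4

Put $c=\lfloor d/(16B)\rfloor$ and $r=L(c+1)$. Monotonicity and (1) give $L_d/16\le r\le L_d$.

By the definition of $r$, some interval of $r-1$ rounds has flow at most $c$ from a learner $u$ to a different learner $v$. Append the following round to this interval. Decisions precede communication, so the packets of the appended round cannot affect any of its $r$ decisions. By periodicity, the first $T$ rounds contain

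$$
k\ge\left\lfloor\frac{T}{2L_d}\right\rfloor\ge\frac{T}{4L_d}
$$

disjoint copies of the extended interval.

The only nonzero losses occur at $u$ during these copies. They have the form $f_{t,u}(\mathbf w)=nG\langle\mathbf g_t,\mathbf w\rangle$.

At the start of a copy, let $\mathbf S$ be the sum of all earlier vectors $\mathbf g_t$. Draw a uniformly random unit vector $\mathbf a$ in $\mathbf S^\perp$. Let $\widehat{\mathbf w}_t$ be the normalized projection of $\mathbf w_v(t)$ onto $\mathbf S^\perp$, taken to be zero if the projection vanishes. The adversary chooses

$$
\mathbf g_t=\tfrac23\bigl(\mathbf a+\tfrac12\widehat{\mathbf w}_t\bigr),
$$

unless $\langle\mathbf a,\widehat{\mathbf w}_t\rangle<-1/2$. In that event it gives up, and uses zero losses in this round and all later ones. In every round, $\|\mathbf g_t\|\le1$ and $\langle\mathbf g_t,\mathbf w_v(t)\rangle\ge0$. Consequently,

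$$
R(T,v)\ge nGD\Bigl\|\sum_t\mathbf g_t\Bigr\|. \tag{6}
$$

Condition on the past and on all the randomness of the algorithm. By the argument of Appendix B.2, the decisions of $v$ in the current copy are determined by at most $cB\le d/16$ bits. They therefore belong to a set of at most $T2^{d/16}$ vectors that is fixed before $\mathbf a$ is drawn.

For a uniform unit vector in dimension $d'$, the probability that its inner product with a fixed unit vector is below $-1/2$ is at most $e^{-d'/8}$ (Ball, 1997, Lemma 2.2). There are at most $T$ copies, so the probability of ever giving up is at most

$$
T^2\,2^{d/16}e^{-(d-1)/8}\le\tfrac12,
$$

where we used $d\ge25\ln(2T)$.

If the adversary never gives up, each copy adds a vector of norm at least $r/3$ that is orthogonal to the preceding sum. Hence $\|\sum_t\mathbf g_t\|\ge r\sqrt k/3$. By (6),

$$
\mathbb E[R(T,v)]\ge\frac{nGD\,r\sqrt k}{6}\ge\frac{nGD\sqrt{L_dT}}{192}.\qquad∎
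$$

## C Proof of Supporting Lemmas

### C.1 Proof of Lemma 1

Each arc of capacity 1 carries one coefficient vector. By induction on time, every vector stored on the sink side of a finite cut is a combination of the vectors crossing that cut. Thus $\operatorname{rank}(Z)\le\phi(Z)$.

Conversely, take $\phi(Z)$ paths from $\sigma$ to $Z$ that share no arc of capacity 1. Label each path by the unit vector on its source arc. These labels are linearly independent.

Reveal the packets in chronological order. When a packet lies on one of the paths, the current label of that path is in the sender's span. The span of the other labels therefore meets the sender's span in a proper subspace. The new packet avoids that subspace except with probability at most $1/q$ over $\mathbb F_q$, and zero over $\mathbb R$. Replace the label by the vector of the new packet.

Unless one of these at most $N$ steps fails, the final labels are independent and lie in the span available at $Z$. ∎

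### C.2 Proof of Lemma 2

**Step 1: the residual graph.** Put $Z=\{z_v:v\in H\}$ and $F=\phi(H)$. Fix an integral maximum flow $f$ from $\sigma$ to $Z$. In its residual graph, an arc of capacity $c$ and flow $f$ gives $c-f$ forward unit arcs and $f$ backward unit arcs.

Suppose that $Z\subseteq U$ and $\sigma\notin U$. The net flow into $U$ is $F$. Hence the number of residual arcs entering $U$ is the original capacity entering $U$, minus $F$.

Let $U_0$ be the sink side of a minimum cut between $\sigma$ and $Z$. For each $v\in[n]$, let $U_v$ be the sink side of a minimum cut between $\sigma$ and $Z\cup\{z_v\}$. These sets have three properties.

- **(a)** No residual arc enters $U_0$.
- **(b)** At most $\theta$ residual arcs enter each $U_v$.
- **(c)** If one of these sets contains the head of an arc of infinite capacity, it also contains the tail.

By (c), $U_0$ contains $(1,\tau_j)$ for every $j$, and $U_v$ contains $(v,\tau_J)$.

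**Step 2: fractional covers.** Let $\Gamma_j$ consist of the vertices $(v,t)$ with $t\le\tau_j$ and the packet vertices sent by time $\tau_j$. For weights $\lambda\in\mathbb R_{\ge0}^n$ and a vertex $a$, write

$$
|\lambda|=\sum_{v\in[n]}\lambda_v,\qquad \lambda(a)=\sum_{v\in[n]:\,a\in U_v}\lambda_v.
$$

Call $\lambda$ a *$j$-cover* if $\lambda(a)\ge1$ for every $a\in\Gamma_j\setminus U_0$.

It suffices to check this condition at the vertices $(u,\tau_j)\notin U_0$. Indeed, every $a\in\Gamma_j\setminus U_0$ has a path of infinite-capacity arcs to some $(u,\tau_j)$. By (c), that vertex is outside $U_0$, and every $U_v$ containing it also contains $a$.

In particular, the all-ones vector is a $J$-cover of total weight $n$. We will turn any $(j+1)$-cover $\lambda$ into a $j$-cover $\lambda'$ with

$$
|\lambda'|\le\frac{|\lambda|}{2}+\frac{F}{2\theta}. \tag{7}
$$

**Step 3: residual paths to the source.** Let $\mathcal R$ be the residual graph induced on $(\Gamma_{j+1}\setminus U_0)\cup\{\sigma\}$. We claim that every $z=(u,\tau_j)\notin U_0$ has $4\theta$ arc-disjoint paths to $\sigma$ in $\mathcal R$.

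Take any $S\subseteq\Gamma_{j+1}\setminus U_0$ containing $z$, and put $S'=\Gamma_{j+1}\setminus S$. Since $(1,\tau_{j+1})\in S'$, the hypothesis gives $\operatorname{cap}(S\to S')\ge4\theta$.

Every original arc entering $S$ comes from $S'\cup\{\sigma\}$, because arcs respect time. The number of residual arcs from $S$ to $S'\cup\{\sigma\}$ is therefore

$$
\operatorname{cap}(S\to S')-f(S\to S')+f(\text{into }S).
$$

The set $S$ contains neither $\sigma$ nor a vertex of $Z$. By flow conservation, $f(\text{into }S)\ge f(S\to S')$. The displayed number is thus at least $4\theta$. By (a), none of these residual arcs ends in $U_0$, so they all belong to $\mathcal R$. Menger's theorem proves the claim.

**Step 4: a lighter cover.** Give each arc $e=(a,b)$ of $\mathcal R$ the price

$$
\pi(e)=
\begin{cases}
1, & b=\sigma,\\[2pt]
\displaystyle\sum_{v\in[n]:\,a\notin U_v,\ b\in U_v}\lambda_v, & b\ne\sigma.
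\end{cases}
$$

Exactly $F$ arcs of the full residual graph enter $\sigma$. Together with (b), this gives

$$
\sum_e\pi(e)\le\theta|\lambda|+F.
$$

Distribute the price of each arc among the sets containing its tail, in proportion to their weights. That is, define

$$
\lambda'_v=\frac1{2\theta}\sum_{e=(a,b)\in\mathcal R:\ a\in U_v}\pi(e)\frac{\lambda_v}{\lambda(a)}.
$$

Every denominator is at least 1, since $\lambda$ is a $(j+1)$-cover and $\sigma$ belongs to no $U_v$. Summing over $v$ gives (7).

We now check that $\lambda'$ is a $j$-cover. Fix $z=(u,\tau_j)\notin U_0$ and one of the paths from Step 3. Let its arcs be $e_1,\dots,e_k$, with tails $a_1=z,a_2,\dots,a_k$. Put $P_0=0$ and $P_i=\pi(e_1)+\dots+\pi(e_i)$.

If $U_v$ contains $a_i$ but not $z$, then one of $e_1,\dots,e_{i-1}$ enters $U_v$. The total weight of such sets is at most $P_{i-1}$. Since $\lambda(a_i)\ge1$, the sets containing $z$ receive at least a fraction $(1-P_{i-1})_+$ of the price of $e_i$. Along the whole path, they receive at least

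$$
\sum_{i=1}^k(P_i-P_{i-1})(1-P_{i-1})_+\ \ge\ \int_0^{P_k}(1-x)_+\,dx\ =\ \frac12.
$$

Here $P_k\ge1$, because the last arc enters $\sigma$. The $4\theta$ paths are arc-disjoint, so

$$
\lambda'(z)\ge\frac1{2\theta}\cdot4\theta\cdot\frac12=1.
$$

**Step 5: counting source arcs.** Applying (7) for $j=J-1,\dots,0$ produces a $0$-cover $\lambda$ with

$$
|\lambda|\le n2^{-J}+F/\theta.
$$

The $M-F$ source arcs unused by $f$ are residual arcs. By (a), their heads lie in $\Gamma_0\setminus U_0$, so each head is covered with weight at least 1. By (b), at most $\theta$ of these arcs end in any one set $U_v$. Therefore

$$
M-F\le\theta|\lambda|\le\theta n2^{-J}+F.
$$

Rearranging gives $F\ge\frac12(M-\theta n2^{-J})$. ∎
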